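\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\iprod}[2]{\langle #1,#2\rangle}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{\LARGE \bf High-Probability Convergence of Batched SGD via a Single Potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhu, Heath, and Mitra recently proved a high-probability bound for the last iterate of batched stochastic gradient descent (SGD) on smooth, strongly convex objectives with norm-sub-Gaussian noise. Their argument imports a vector concentration inequality, derived from Lieb's concavity theorem, and applies it to every batch. We give a short proof that imports no concentration inequality. It tracks a single potential, the hyperbolic cosine of the square root of the optimality gap. By convexity and the addition formula for $\cosh$, each noisy sample raises the mean of this potential by at most a fixed factor, and one use of Markov's inequality finishes the proof. We obtain their theorem with its unspecified constant equal to one and with $\log(2dT/\delta)$ reduced to $\log(2/\delta)$. The proof does not need large batches, so it covers standard SGD as well. Their non-convex and federated guarantees follow with the same improvements.
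\end{abstract}

\section{Introduction}\label{sec:intro}
We study the minimization of a smooth function $f:\R^d\to\R$ from $T$ noisy evaluations of its gradient. The basic method for this task is stochastic gradient descent (SGD)~\cite{RM}. Its expected error can be bounded in a few lines~\cite{BCN}, because the part of the error that is linear in the noise averages to zero. A bound that holds with probability $1-\delta$, and grows only logarithmically in $1/\delta$, has to control that linear part, whose size depends on the current iterate.

One line of work does so through the moment generating function (MGF) of the error, using parameter sequences designed to absorb this dependence~\cite{Harvey,Madden,LiuEtAl,LiuZhou}. In search of a simpler route, Zhu, Heath, and Mitra~\cite{ZHM} analyzed \texttt{Batched SGD}, which averages a large batch of gradients before each update. Their main theorem gives a last-iterate rate of order $\log T\log(dT/\delta)/T$ for strongly convex $f$. The proof is brief, but its probabilistic content is quoted from~\cite{Jin}, where it is established by matrix concentration. We show that the theorem can be proved from first principles in about one column. Our contributions are as follows.

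$\bullet$ \textbf{An Elementary Proof.} We show that adding centered noise to the argument of a smooth function $F\ge0$ increases the mean of $\cosh\sqrt F$ by at most a factor that is \emph{the same at every point} (Lemma~\ref{lem:noise}). Applied to the optimality gap, this gives a recursion that unrolls like the in-expectation one. No tail bound for individual batches and no union bound is needed.

$\bullet$ \textbf{A Stronger Statement.} Theorem~\ref{thm:sc} contains~\cite[Theorem~1]{ZHM}, makes its constant explicit, and removes $d$ and $T$ from its confidence term. With a rescaled step-size, the identical bound holds for all smaller batches, down to a single sample.

$\bullet$ \textbf{Non-Convex and Federated Problems.} The same lemma yields the other three guarantees of~\cite{ZHM}, again without dependence on the dimension (Theorems~\ref{thm:nc} and~\ref{thm:fl}).

Three ideas are borrowed. The $\cosh$ potential is due to Pinelis~\cite{Pinelis}, who used it for martingales in smooth Banach spaces. His method also covers functions with a smooth square (see~\cite[App.~A]{RST}), and Lemma~\ref{lem:noise} is an inequality of that kind. Passing from a two-point inequality to general centered noise by Jensen's inequality is a device of Naor~\cite{Naor}; see also~\cite[Prop.~4.3]{HNTW}. Finally, Altschuler and Talwar~\cite{AT} follow a potential through the gradient step and the noise step separately. Theirs is a dimension-dependent Bessel function of the distance to the optimum, which equals $\cosh$ when $d=1$. What we add is the use of $\cosh$ on the square root of the optimality gap itself, with a proof of the one-sample bound that never differentiates the potential.

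\section{Problem Formulation and Motivation}\label{sec:prob}
Let $x^*$ be a minimizer of $f$, write $r(x):=f(x)-f(x^*)$, and let $\norm{\cdot}$ be the Euclidean norm. The $t$-th query, made at a point $x$, returns $g(x,\xi_t)$, where $\xi_0,\xi_1,\ldots$ are independent copies of a random variable $\xi$. We work under the four assumptions of~\cite{ZHM}.

\begin{assumption}[Smoothness]\label{a:smooth}
$f$ is $L$-smooth, meaning that $\nabla f$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}[Strong Convexity]\label{a:sc}
For some $\mu>0$ and all $x,z\in\R^d$,
$f(x+z)\ge f(x)+\iprod{\nabla f(x)}{z}+\frac{\mu}{2}\norm{z}^2$.
\end{assumption}

\begin{assumption}[Unbiased Gradient]\label{a:mean}
$\E[g(x,\xi)]=\nabla f(x)$ for all $x$.
\end{assumption}

\begin{assumption}[Norm-Sub-Gaussian Noise]\label{a:tail}
For some $\sigma>0$ and all $x$,
$\E\exp(\norm{g(x,\xi)-\nabla f(x)}^2/\sigma^2)\le e$.
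\end{assumption}

We use two textbook facts. First, every $\beta$-smooth function $F$ satisfies
\begin{equation}\label{eq:quad}
F(y+z)\le F(y)+\iprod{\nabla F(y)}{z}+\tfrac{\beta}{2}\norm{z}^2 .
\end{equation}
Second, minimizing both sides of Assumption~\ref{a:sc} over $z$ gives $\norm{\nabla f(x)}^2\ge2\mu r(x)$. Hence, for $0<\alpha\le1/L$, an exact gradient step obeys
\begin{align}
r(x-\alpha\nabla f(x))&\le r(x)-\tfrac{\alpha}{2}\norm{\nabla f(x)}^2\label{eq:descent}\\
&\le(1-\alpha\mu)\,r(x),\label{eq:contract}
\end{align}
where~\eqref{eq:descent} needs only smoothness. We write $\kappa:=L/\mu\ge1$.

\begin{problem}
Starting from~\eqref{eq:quad}--\eqref{eq:contract}, and without quoting a concentration inequality, prove a bound on the last-iterate gap of \texttt{Batched SGD} that holds with probability (w.p.) at least $1-\delta$ and is at least as strong as that of~\cite{ZHM}.
\end{problem}

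\subsection{Challenges in the Analysis}\label{sec:challenges}
When $z$ is a noise vector, the right side of~\eqref{eq:quad} has a linear noise term and a quadratic one. The available analyses estimate the two separately.

$\bullet$ \textbf{Bounding Each Batch.} In~\cite{ZHM}, Young's inequality trades the linear term for part of the descent plus a larger quadratic term. This loses a factor of the step-size, which a large batch must make up. One then needs a tail bound for the norm of a batch average, followed by a union bound over batches. The tail bound is~\cite[Corollary~7]{Jin}. Its proof embeds vectors in $(d+1)\times(d+1)$ matrices, bounds a matrix MGF, and invokes Lieb's theorem. Pinelis's method~\cite{Pinelis} could replace the matrices by a second-derivative estimate and a Taylor expansion, but the other stages would remain.

$\bullet$ \textbf{MGF Recursions.} Alternatively, one can propagate $\E\exp(\theta r)$, as in~\cite{Harvey} and~\cite[Sec.~3]{Madden}. For unbounded noise, this takes an MGF bound for each noise term and the Cauchy--Schwarz inequality to combine them. The linear term feeds back into the exponent, so the values of $\theta$ must satisfy a nonlinear recursive constraint. The gain from batching is a further step; in~\cite{Madden} it is obtained under a stronger noise assumption.

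This raises a question: \emph{is there a potential for which the two noise terms can be handled together, at a cost independent of the iterate?} The next section exhibits one.

\section{A Potential for Batched SGD}\label{sec:algo}
Let $T=KH$ with positive integers $K$ and $H$. From a deterministic point $x^{(0)}$, \texttt{Batched SGD}~\cite{ZHM} performs $K$ updates with $H$ fresh samples each:
\begin{equation}\label{eq:algo}
x^{(k+1)}=x^{(k)}-\frac{\alpha}{H}\sum_{\ell=0}^{H-1}g(x^{(k)},\xi_{kH+\ell}).
\end{equation}
Standard SGD is the case $H=1$. We set $r^{(k)}:=r(x^{(k)})$ and read~\eqref{eq:algo} as an exact gradient step followed by $H$ small perturbations:
\begin{equation}\label{eq:split}
x^{(k+1)}=x^{(k)}-\alpha\nabla f(x^{(k)})+\sum_{\ell=0}^{H-1}Z_{k,\ell},
\end{equation}
where $Z_{k,\ell}:=\frac{\alpha}{H}\big(\nabla f(x^{(k)})-g(x^{(k)},\xi_{kH+\ell})\big)$. Given the earlier batches, $x^{(k)}$ is fixed, and the $Z_{k,\ell}$ are independent and centered, with $\E\exp(\norm{Z_{k,\ell}}^2/\tau^2)\le e$ for $\tau=\alpha\sigma/H$.

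\textbf{Core Idea.} Take $r(x)=x^2$ on the real line. Then $\cosh\sqrt{r(x)}=\cosh x$, and
\[
\cosh(y+z)+\cosh(y-z)=2\cosh y\,\cosh z .
\]
A step $\pm z$ with a random sign therefore multiplies this potential, on average, by $\cosh z$, wherever $y$ is. For any nonnegative smooth function, in any dimension, the identity survives as an inequality. The reason is that
\begin{equation}\label{eq:psi}
\Psi(u):=\cosh\sqrt u=\sum_{m\ge0}\frac{u^m}{(2m)!},\qquad u\ge0,
\end{equation}
has positive coefficients, and so is \emph{increasing and convex}. Our potential is $\Psi(\theta r^{(k)})$, where $\theta\ge0$ is a scale parameter.

\section{Main Results and Analysis}\label{sec:main}
We first state a bound valid for every batch-size, deduce the main theorem from it, and then give its proof.

\begin{lemma}[Key Lemma]\label{lem:key}
Let Assumptions~\ref{a:smooth}--\ref{a:tail} hold, and let $0<\alpha\le1/L$ and $\delta\in(0,1)$. Then, w.p. at least $1-\delta$,
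\begin{equation}\label{eq:key}
r^{(K)}\le(1-\alpha\mu)^{K/2}\,r^{(0)}+\frac{8\alpha\kappa\sigma^2}{H}\log\frac2\delta .
\end{equation}
\end{lemma}

\begin{remark}
We have $\sqrt{1-\alpha\mu}\le1-\alpha\mu/2$, and $8\alpha\kappa\le4/\mu$ when $\alpha\le1/(2L)$. Thus~\eqref{eq:key} implies~\cite[Lemma~3]{ZHM}. Unlike that lemma, it keeps the factor $\alpha$ in the noise term, as the in-expectation bound does.
\end{remark}

\begin{theorem}[Strongly Convex Objective]\label{thm:sc}
Let Assumptions~\ref{a:smooth}--\ref{a:tail} hold. Let $T=KH\ge2$ with $K\ge2\kappa\log T$, and set $\alpha=2\log T/(\mu K)$. For every $\delta\in(0,1)$, w.p. at least $1-\delta$,
\begin{equation}\label{eq:main}
r^{(K)}\le\frac{r^{(0)}}{T}+\frac{16\kappa\sigma^2}{\mu T}\log T\,\log\frac2\delta .
\end{equation}
In particular, this holds for $K=4\kappa\log T$ and $\alpha=1/(2L)$.
\end{theorem}

\begin{proof}
The condition on $K$ gives $\alpha\le1/L$. In~\eqref{eq:key}, use $(1-\alpha\mu)^{K/2}\le e^{-\alpha\mu K/2}=1/T$ and $\alpha/H=2\log T/(\mu T)$.
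\end{proof}

Two comments relate this result to earlier work.

$\bullet$ \textit{Full Strength.} Theorem~1 of~\cite{ZHM} is the case $K=4\kappa\log T$, $\alpha=1/(2L)$ of~\eqref{eq:main}, with $\log(2/\delta)$ replaced by $c^2\log(2dT/\delta)$ for an unspecified universal constant $c$. It therefore follows, with $c=1$. That statement treats $4\kappa\log T$ as an integer dividing $T$; Lemma~\ref{lem:key} applies however $K$ and $H$ are rounded.

$\bullet$ \textit{The Role of Batching.} Taking $K=T$ gives the same bound for standard SGD. Batching thus saves updates, but a short proof does not depend on it. We claim no new rate for standard SGD, for which comparable or sharper bounds are known under decaying step-sizes~\cite{Madden,LiuZhou}.

The proof of Lemma~\ref{lem:key} rests on the following inequality.

\begin{lemma}[Cost of Noise]\label{lem:noise}
Let $F:\R^d\to[0,\infty)$ be $\beta$-smooth. Let $Z_1,\ldots,Z_n$ be independent centered random vectors with $\E\exp(\norm{Z_i}^2/\tau^2)\le e$. For every $y\in\R^d$,
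\[
\E\,\Psi\big(F(y+Z_1+\cdots+Z_n)\big)\le e^{n\beta\tau^2}\,\Psi\big(F(y)\big).
\]
\end{lemma}

\begin{proof}
The $Z_i$ can be integrated out one at a time, so it suffices to treat a single vector $Z$. Put
\[
a:=\sqrt{F(y)},\quad U:=\iprod{\nabla F(y)}{Z},\quad B:=\sqrt{\beta/2}\,\norm{Z}.
\]
By~\eqref{eq:quad}, $0\le F(y+tZ)\le a^2+tU+t^2B^2$ for all real $t$, which forces $|U|\le2aB$. The two points $a^2+B^2\pm U$ therefore lie between $(a-B)^2$ and $(a+B)^2$, symmetrically about the midpoint. Since $\Psi$ is convex,
\begin{multline*}
\Psi(a^2+B^2+U)+\Psi(a^2+B^2-U)\\
\le\cosh(a+B)+\cosh(a-B)=2\cosh a\,\cosh B .
\end{multline*}
The first term on the left is at least $\Psi(F(y+Z))$. By Jensen's inequality and $\E U=0$, the second has mean at least $\Psi(a^2)=\cosh a$. Consequently,
\[
\E\,\Psi(F(y+Z))\le(2\,\E\cosh B-1)\,\Psi(F(y)).
\]
For $m\ge1$, the exponential series in the hypothesis gives $\E\norm{Z}^{2m}\le(e-1)\,m!\,\tau^{2m}\le2^m\,m!\,\tau^{2m}$, so $\E B^{2m}\le m!\,(\beta\tau^2)^m$. As $(2m)!\ge2(m!)^2$, we conclude that
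\[
2\,\E\cosh B-1=1+\sum_{m\ge1}\frac{2\,\E B^{2m}}{(2m)!}\le e^{\beta\tau^2}.\qedhere
\]
\end{proof}

\noindent\textbf{Proof of Lemma~\ref{lem:key}.}
Put $\rho:=1-\alpha\mu$ and $v:=\alpha^2L\sigma^2/H$. Conditionally on the earlier batches, apply Lemma~\ref{lem:noise} to~\eqref{eq:split} with $F=\theta r$, $\beta=\theta L$, $n=H$, and $\tau=\alpha\sigma/H$. Together with~\eqref{eq:contract}, this gives, for all $\theta\ge0$,
\begin{equation}\label{eq:rec}
\E\,\Psi\big(\theta r^{(k+1)}\big)\le e^{\theta v}\,\E\,\Psi\big(\rho\theta r^{(k)}\big).
\end{equation}
Let $\gamma:=\rho^{K/2}\in[0,1)$ and
\[
w:=v(1+\rho+\cdots+\rho^{K-1})=(1-\gamma^2)\,\alpha\kappa\sigma^2/H .
\]
Using~\eqref{eq:rec} with $\theta,\rho\theta,\ldots,\rho^{K-1}\theta$ in turn, we get
\begin{equation}\label{eq:unrolled}
\E\,\Psi\big(\theta r^{(K)}\big)\le e^{\theta w}\,\Psi\big(\theta\gamma^2r^{(0)}\big).
\end{equation}
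Recall that $e^s/2\le\cosh s\le e^s$ for $s\ge0$. So, by Markov's inequality, w.p. at least $1-\delta$,
\[
\sqrt{\theta r^{(K)}}\le\gamma\sqrt{\theta r^{(0)}}+\theta w+\log(2/\delta).
\]
For the choice $\theta=\log(2/\delta)/w$, this reads
\begin{equation}\label{eq:root}
\sqrt{r^{(K)}}\le\gamma\sqrt{r^{(0)}}+2\sqrt{w\log(2/\delta)}.
\end{equation}
Convexity of the square gives $(\gamma p+q)^2\le\gamma p^2+q^2/(1-\gamma)$. Since $w/(1-\gamma)\le2\alpha\kappa\sigma^2/H$, squaring~\eqref{eq:root} yields~\eqref{eq:key}.\hfill$\square$

\medskip
This completes the proof of Theorem~\ref{thm:sc}.

\begin{remark}
The inequality that~\cite{ZHM} imports is a by-product of this argument. Take $F=\theta\norm{\cdot}^2$ and $y=0$ in Lemma~\ref{lem:noise}. The step from~\eqref{eq:unrolled} to~\eqref{eq:root} then gives $\norm{Z_1+\cdots+Z_n}^2\le8n\tau^2\log(2/\delta)$ w.p. at least $1-\delta$, a dimension-free bound of the type found in~\cite{Pinelis}. Proving the lemma for general $F$ takes no extra work, and choosing $F=\theta r$ removes the other stages listed in Section~\ref{sec:challenges}.
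\end{remark}

Lemma~\ref{lem:noise} does not ask $F$ to be convex, so it also applies when Assumption~\ref{a:sc} is dropped.

\begin{theorem}[Non-Convex Objective]\label{thm:nc}
Let Assumptions~\ref{a:smooth},~\ref{a:mean}, and~\ref{a:tail} hold, and let $0<\alpha\le1/L$ and $\delta\in(0,1)$. Then, w.p. at least $1-\delta$,
\begin{equation}\label{eq:nc}
\frac1K\sum_{k=0}^{K-1}\norm{\nabla f(x^{(k)})}^2\le\frac{4r^{(0)}}{\alpha K}+\frac{16\alpha L\sigma^2}{H}\log\frac2\delta .
\end{equation}
\end{theorem}

\begin{proof}
Let $A_k:=\frac\alpha2\sum_{j<k}\norm{\nabla f(x^{(j)})}^2$, and keep $v=\alpha^2L\sigma^2/H$. Given the batches before batch $k$, the quantity $A_{k+1}$ is a nonnegative constant. We may thus apply Lemma~\ref{lem:noise} to~\eqref{eq:split} with $F=\theta(A_{k+1}+r)$. By~\eqref{eq:descent},
\[
\E\,\Psi\big(\theta(A_{k+1}+r^{(k+1)})\big)\le e^{\theta v}\,\E\,\Psi\big(\theta(A_k+r^{(k)})\big).
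\]
Hence $\E\,\Psi(\theta A_K)\le e^{\theta Kv}\Psi(\theta r^{(0)})$. As in the step from~\eqref{eq:unrolled} to~\eqref{eq:root}, w.p. at least $1-\delta$ we have $\sqrt{A_K}\le\sqrt{r^{(0)}}+2\sqrt{Kv\log(2/\delta)}$, and so $A_K\le2r^{(0)}+8Kv\log(2/\delta)$. Multiplying by $2/(\alpha K)$ gives~\eqref{eq:nc}.
\end{proof}

\textbf{Main Takeaway.} For $\alpha=1/(2L)$ and $K=H=\sqrt T$, the values used in the proof of~\cite[Theorem~2]{ZHM}, the right side of~\eqref{eq:nc} is $\big(8Lr^{(0)}+8\sigma^2\log(2/\delta)\big)/\sqrt T$. This is the bound obtained there, with $c=1$ and without the factor $dT$ in the logarithm.

\section{Extension to the Federated Setting}\label{sec:fl}
Our analysis uses only the number and the size of the perturbations in~\eqref{eq:split}. It therefore carries over when they come from several agents.

\subsection{Problem Formulation}
In federated learning~\cite{McMahan}, the objective is an average $f=\frac1M\sum_{i=1}^Mf_i$ of differentiable local losses. Agent $i$ has $T=KH$ samples $\xi_{i,t}$ and an oracle $g_i$ that satisfies Assumptions~\ref{a:mean} and~\ref{a:tail} relative to $f_i$. Samples are independent across agents and time. In each round of \texttt{Batched FL}~\cite{ZHM}, every agent takes one batched step from the shared iterate and a server averages the results, so that
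\begin{equation}\label{eq:fl}
x^{(k+1)}=x^{(k)}-\frac{\alpha}{MH}\sum_{i=1}^M\sum_{\ell=0}^{H-1}g_i(x^{(k)},\xi_{i,kH+\ell}).
\end{equation}

\subsection{Results and Analysis}
\begin{theorem}[\texttt{Batched FL}]\label{thm:fl}
In this setting, let $f$ be $L$-smooth, $\alpha=1/(2L)$, and $\delta\in(0,1)$.

(i) If $f$ is $\mu$-strongly convex and $K=4\kappa\log(MT)$, then w.p. at least $1-\delta$,
\[
r^{(K)}\le\frac{r^{(0)}}{MT}+\frac{16\kappa\sigma^2}{\mu MT}\log(MT)\log\frac2\delta .
\]

(ii) If $K=\sqrt{MT}$, then w.p. at least $1-\delta$,
\[
\frac1K\sum_{k=0}^{K-1}\norm{\nabla f(x^{(k)})}^2\le\frac{8Lr^{(0)}+8\sigma^2\log(2/\delta)}{\sqrt{MT}} .
\]
\end{theorem}

\begin{proof}
Since $\nabla f=\frac1M\sum_i\nabla f_i$, the update~\eqref{eq:fl} has the form~\eqref{eq:split} with the $MH$ perturbations
\[
\tfrac{\alpha}{MH}\big(\nabla f_i(x^{(k)})-g_i(x^{(k)},\xi_{i,kH+\ell})\big).
\]
Given the earlier rounds, these satisfy the hypotheses of Lemma~\ref{lem:noise} with $\tau=\alpha\sigma/(MH)$. Thus~\eqref{eq:key} and~\eqref{eq:nc} hold with $MH=MT/K$ in place of $H$. Substitute the stated values of $\alpha$ and $K$, noting for (i) that $(1-\alpha\mu)^{K/2}\le e^{-K/(4\kappa)}=1/(MT)$.
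\end{proof}

\textbf{Main Takeaway.} Parts (i) and (ii) sharpen Theorems~3 and~4 of~\cite{ZHM}. The speedup in $M$ and the number of communication rounds are the same as there, and the bounds no longer involve $d$.

\section{Conclusion}
We gave a self-contained proof of the high-probability guarantees for \texttt{Batched SGD}. Once the optimality gap is measured through $\cosh\sqrt{\cdot}$, a gradient step shrinks the argument of the potential and each noisy sample costs a fixed factor. A geometric sum and Markov's inequality then give explicit, dimension-free bounds for any batch-size. The proof relies on a noise level that is uniform in $x$; we do not know whether an equally short argument exists when the noise grows with the iterate.

\begin{thebibliography}{99}

\bibitem{RM} H.~Robbins and S.~Monro, ``A stochastic approximation method,'' \emph{Ann. Math. Statist.}, vol.~22, no.~3, pp.~400--407, 1951.

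\bibitem{BCN} L.~Bottou, F.~E. Curtis, and J.~Nocedal, ``Optimization methods for large-scale machine learning,'' \emph{SIAM Review}, vol.~60, no.~2, pp.~223--311, 2018.

\bibitem{Harvey} N.~J.~A. Harvey, C.~Liaw, Y.~Plan, and S.~Randhawa, ``Tight analyses for non-smooth stochastic gradient descent,'' in \emph{Proc. COLT}, 2019.

\bibitem{Madden} L.~Madden, E.~Dall'Anese, and S.~Becker, ``High-probability convergence bounds for non-convex stochastic gradient descent,'' arXiv:2006.05610, version of Nov.~2021.

\bibitem{LiuEtAl} Z.~Liu, T.~D. Nguyen, T.~H. Nguyen, A.~Ene, and H.~L. Nguyen, ``High probability convergence of stochastic gradient methods,'' in \emph{Proc. ICML}, 2023.

\bibitem{LiuZhou} Z.~Liu and Z.~Zhou, ``Revisiting the last-iterate convergence of stochastic gradient methods,'' in \emph{Proc. ICLR}, 2024; extended version, arXiv:2312.08531.

\bibitem{ZHM} F.~Zhu, R.~W. Heath~Jr., and A.~Mitra, ``High-probability convergence of SGD via batched updates,'' arXiv:2609.12765, 2026.

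\bibitem{Jin} C.~Jin, P.~Netrapalli, R.~Ge, S.~M. Kakade, and M.~I. Jordan, ``A short note on concentration inequalities for random vectors with subGaussian norm,'' arXiv:1902.03736, 2019.

\bibitem{Pinelis} I.~Pinelis, ``Optimum bounds for the distributions of martingales in Banach spaces,'' \emph{Ann. Probab.}, vol.~22, no.~4, pp.~1679--1706, 1994.

\bibitem{RST} A.~Rakhlin, K.~Sridharan, and A.~Tewari, ``Online learning: Beyond regret,'' arXiv:1011.3168, 2010.

\bibitem{Naor} A.~Naor, ``On the Banach-space-valued Azuma inequality and small-set isoperimetry of Alon--Roichman graphs,'' \emph{Combin. Probab. Comput.}, vol.~21, no.~4, pp.~623--634, 2012.

\bibitem{HNTW} D.~Huang, J.~Niles-Weed, J.~A. Tropp, and R.~Ward, ``Matrix concentration for products,'' arXiv:2003.05437, 2020.

\bibitem{AT} J.~M. Altschuler and K.~Talwar, ``Concentration of the Langevin algorithm's stationary distribution,'' arXiv:2212.12629, 2022.

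\bibitem{McMahan} B.~McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{Proc. AISTATS}, 2017.

\end{thebibliography}
\end{document}
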